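\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\MV}{\mathit{MV}}
\newcommand{\EV}{\mathit{EV}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\MED}{\mathrm{MED}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\mainmatter
\title{How Many Configurations Does a Mediator Need in an El Farol Game with Several Bars?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mediation in an El Farol Game with Several Bars}
\institute{}
\maketitle

\begin{abstract}
A mediator draws a random configuration of the players and tells each player only its own action. Mitsche, Saad and Saia showed that two configurations suffice for an optimal mediator in a non-atomic El Farol game with one bar and a V-shaped cost. They asked how many are required with $k>2$ actions. We study games with $k-1$ bars, in which the cost of a bar first falls and then rises with attendance, and an empty bar is worse than staying home.

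For these games the worst-case answer is exactly $(k-1)^2+1$. That many configurations always suffice for an optimal mediator. Conversely, there are games in which mediation helps, yet no mediator with fewer configurations improves on the best Nash equilibrium at all. If every cost is V-shaped, we show that both optimality and improvement on the best Nash equilibrium take $\Theta(k^2)$ configurations in the worst case. We also extend the closed form of the optimal mediator to every one-bar game in our class, and to several identical bars when there are enough players to fill them.
\end{abstract}

\section{Introduction}
Selfish players can settle on an outcome that is expensive for all of them. A trusted party can sometimes lower the social cost just by giving private advice. We call this party a \emph{mediator} if no player gains by ignoring the advice, that is, if the advice forms a correlated equilibrium~\cite{Aumann}. Following Ashlagi et al.~\cite{AMT}, we compare the best mediator with the best Nash equilibrium through the \emph{Mediation Value} ($\MV$), and with the social optimum through the \emph{Enforcement Value} ($\EV$).

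In a large symmetric game, a mediator is a lottery over \emph{configurations}, each of which lists the fraction of players sent to every action. A mediator with one configuration is a Nash equilibrium. The number of configurations therefore measures how elaborate the advice is. We ask how large this number must be for the advice to be optimal, and how large it must be for the advice to be of any use.

\subsection{El Farol Game}
In the El Farol game~\cite{Arthur}, each player chooses between staying home and visiting a bar that is unpleasant when crowded. Mitsche, Saad and Saia~\cite{MSS} let the bar be unpleasant also when nearly empty. In their game, staying costs $1$, and going costs
\begin{equation}\label{eq:V}
f(x)=\begin{cases}c-s_1x & 0\le x\le c/s_1,\\ s_2(x-c/s_1) & c/s_1\le x\le 1,\end{cases}
\end{equation}
where $x$ is the fraction that goes, $0<c<s_1$ and $s_2>0$. We call such a cost \emph{V-shaped}. Their main theorem shows that mediation is useless for $c\le1$. For $c>1$, it gives an optimal mediator with at most two configurations, together with $\MV$ and $\EV$.

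\subsubsection{Motivation.}
Venues and on-line platforms often show both positive and negative network effects~\cite{EK}, and users normally have several to choose from. The conclusion of~\cite{MSS} asks whether the theorem extends to $k>2$ actions, and how many configurations an optimal mediator then needs. The new difficulty is that a player sent to one bar may prefer another.

\subsubsection{Formal Definition of the Game with Several Bars.}
A \emph{$k$-action El Farol game} has a non-atomic population of mass $1$ and actions $0,1,\dots,m$, where $m=k-1$. Action $0$ is staying home, at cost $f_0\equiv1$. The other actions are bars. The cost of bar $b$ is a continuous function $f_b$ of the mass of players at $b$, which we call its \emph{load}. We assume that $f_b(0)>1$, and that for some $\theta_b\in(0,1)$ the cost is non-increasing on $[0,\theta_b]$, zero at $\theta_b$, and non-decreasing on $[\theta_b,1]$. The game of~\cite{MSS} with $c>1$ is the case of one V-shaped bar.

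\subsubsection{Our Contributions.}
\begin{itemize}
\item We show that every $k$-action El Farol game has an optimal mediator with at most $(k-1)^2+1$ configurations, and we give a max--min formula for its cost.
\item We show that this bound is exact for every $k\ge3$, in a strong sense. In some games with identical piecewise linear bars, $(k-1)^2+1$ configurations are needed merely to beat the best Nash equilibrium.
\item For V-shaped bars, we prove worst-case lower bounds of $k^2/2-O(k)$, both for optimality and for beating the best Nash equilibrium. Here a factor of about two separates the lower and upper bounds.
\item We find the optimal mediator in closed form for identical bars, provided that the population can fill each of them to a load $x^*$ defined below. This condition always holds for one bar.
\end{itemize}

\subsubsection{Paper Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:def} fixes notation. Section~\ref{sec:results} contains the main theorem and its corollaries. Section~\ref{sec:conclusion} lists open problems. The main theorem is proved in the appendix.

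\section{Related Work}\label{sec:related}
\subsection{Mediation Metrics}
Ashlagi et al.~\cite{AMT} introduce the mediation value and the enforcement value. We use the versions for costs from~\cite{MSS}, which is the work closest to ours. D\'{\i}az et al.~\cite{DMRS} show that mediation does not help in non-atomic congestion games on parallel links with non-decreasing costs, and they give an El Farol example in which it does help. Koessler et al.~\cite{KST} extend the negative result to non-atomic games with a convex potential. Thus lower bounds such as ours depend on the positive network effect.

\subsection{Finding a Mediator with Few Configurations}
An optimal correlated equilibrium solves a linear program. The use of duality for this program is standard~\cite{HS,PR}, as is bounding the support by counting constraints, and we rely on both ideas. For non-atomic games with $k$ actions, one population and complete information, Koessler et al.~\cite{KST} obtain an optimal mediator with at most $k^2+1$ configurations. Rudov et al.~\cite{RSY} describe optimal symmetric correlated equilibria through a convex hull with one coordinate for the objective and up to $k(k-1)$ for the incentive constraints. Counting these constraints gives $k(k-1)+1$. For $k=2$ the two bounds are $5$ and $3$, so neither recovers the two configurations of~\cite{MSS}.

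For routing games, Zhu and Savla~\cite{ZS} bound the number of atoms of an optimal signaling policy under an uncertain state. Wang and Anastasopoulos~\cite{WA} show that $k(k+1)/2$ flows suffice for $k$ routes with affine latencies. We know of no earlier lower bound for El Farol games with several bars.

\subsection{Other Notions of Support}
Soleymani et al.~\cite{SJFR} determine the worst-case support of an $\epsilon$-correlated equilibrium of an $N\times N$ game. It is $\Theta(\log^2N/\epsilon^4)$ over a wide range of $\epsilon$. Their question is whether a sparse approximate equilibrium exists. In our games an exact equilibrium with one configuration always exists, and the question is its cost.

\section{Definitions and Notations}\label{sec:def}
\begin{definition}
A \emph{configuration} is a non-negative vector $x=(x_0,\dots,x_m)$ with sum $1$, where $x_a$ is the mass advised to take action $a$. Its \emph{social cost} is $\Cost(x)=\sum_a x_af_a(x_a)$. For actions $a\ne b$, let
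\[ g_{ab}(x)=x_a\bigl(f_b(x_b)-f_a(x_a)\bigr). \]
\end{definition}

\begin{definition}
A \emph{configuration distribution} is a probability distribution on finitely many configurations. Only those of positive probability are counted. The distribution is a \emph{mediator} if $\E[g_{ab}]\ge0$ for all $a\ne b$.
\end{definition}

The constraint $\E[g_{ab}]\ge0$ says that a player advised to take $a$ does not gain by taking $b$. A \emph{Nash equilibrium} is a configuration in which only cheapest actions are used, or equivalently a mediator with one configuration.

Let $\OPT$, $\NE$ and $\MED$ be the least expected social cost of a configuration, a Nash equilibrium and a mediator, respectively. A mediator of cost $\MED$ is \emph{optimal}, and one of cost less than $\NE$ is \emph{useful}. We put $\MV=\NE/\MED$ and $\EV=\MED/\OPT$ whenever the denominators are non-zero.

\begin{definition}
Let $I$ be the set of the $m^2$ pairs $(a,b)$ in which $b$ is a bar and $a\neq b$ is any action. For non-negative \emph{prices} $(\lambda_{ab})_{(a,b)\in I}$, the \emph{priced cost} is
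\[ K(x)=\Cost(x)-\sum_{(a,b)\in I}\lambda_{ab}\,g_{ab}(x). \]
\end{definition}

When several bars share a cost $f$, we write $\Delta=1-f$.

\section{Our Results}\label{sec:results}
We begin with the two benchmarks for identical V-shaped bars, which extend Lemmas 1 and 2 of~\cite{MSS}. The main theorem follows them.

\begin{lemma}\label{lem:opt}
Let all $m$ bars have the cost \eqref{eq:V}, with $c/s_1\le1/m$. Then $\OPT=1-my^*\Delta(y^*)$, where $y^*$ is the point of $[\frac c{s_1},\frac1m]$ nearest to $\frac12(\frac c{s_1}+\frac1{s_2})$.
\end{lemma}
\begin{proof}
Let $\phi(x)=x$ for $x\le c/s_1$, and $\phi(x)=x\Delta(x)$ otherwise. Then $\phi$ is concave, $\phi(x)\ge x\Delta(x)$, and $y^*$ maximizes $\phi$ on $[0,1/m]$. By Jensen's inequality, $\Cost(x)=1-\sum_{b\ge1}x_b\Delta(x_b)\ge1-m\phi(y^*)$. Equality holds when every load is $y^*$. \qed
\end{proof}

\begin{lemma}\label{lem:ne}
Under the same assumptions, $\NE=\min(1,f(1/m))$.
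\end{lemma}
\begin{proof}
Everyone staying home is an equilibrium of cost $1$. If $f(1/m)\le1$, then the equal split among the bars is one too. In an equilibrium of cost below $1$ nobody is home. Some bar then has load at least $1/m$, so the common cost is at least $f(1/m)$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
The following hold for $k$-action El Farol games, where $m=k-1$.
\begin{enumerate}
\item[1)] Every game has an optimal mediator with at most $(k-1)^2+1$ configurations, and
\[ \MED=\sup_{\lambda\ge0}\ \min_x K(x). \]
\item[2)] Suppose that all bars have the same cost $f$, and let $c=f(0)$. Let $x^*$ maximize $x\Delta(x)/(c-f(x))$ over $\{x:f(x)\le1\}$, and let $\alpha$ be the maximum. If $mx^*\le1$, then an optimal mediator sends everyone home with probability
\[ p=\frac{(1-mx^*)\Delta(x^*)}{(1-mx^*)\Delta(x^*)+c-1}, \]
and otherwise gives every bar the load $x^*$. Moreover,
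\[ \MED=\frac{1-mc\alpha}{1-m\alpha}. \]
\item[3)] For every $k\ge3$, there is a game with $\MV>1$ in which every useful mediator, and hence every optimal one, has at least $(k-1)^2+1$ configurations. Its bars are identical, and their cost has six linear pieces.
\item[4)] For every $k\ge4$, there is a game with V-shaped bars in which every optimal mediator has at least $\binom{k-1}2+1$ configurations. For every $k\ge5$, there is a game with V-shaped bars and $\MV>1$ in which every useful mediator has at least $\binom{k-2}2+1$ configurations.
\end{enumerate}
\end{theorem}

The proof is in the appendix. For V-shaped bars, part 2 makes both metrics explicit. The case $m=1$ of the next corollary is the theorem of~\cite{MSS} for $c>1$.

\begin{corollary}
Let all $m$ bars have the cost \eqref{eq:V} with $c>1$, and let $\rho=c/s_1+c/s_2$. Then $x^*$ is the point of $[c/s_1,1]$ nearest to $\rho-\sqrt{(c-1)\rho/s_2}$. If $mx^*\le1$, then
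\[
\MV=\frac{(1-m\alpha)\min(1,f(1/m))}{1-mc\alpha},\qquad
\EV=\frac{1-mc\alpha}{(1-m\alpha)(1-my^*\Delta(y^*))},
\]
whenever the denominators are non-zero.
\end{corollary}
\begin{proof}
The ratio that defines $x^*$ increases up to $c/s_1$, where it is positive. For $c/s_1\le x<\rho$ it equals $x-\frac{(c-1)x}{s_2(\rho-x)}$. This function is strictly concave, is negative where $f>1$, and is stationary where $(\rho-x)^2=(c-1)\rho/s_2$. This determines $x^*$. Since $mx^*\le1$ implies $c/s_1\le1/m$, Lemmas~\ref{lem:opt} and~\ref{lem:ne} and part 2 give the two metrics. \qed
\end{proof}

\begin{corollary}
Over $k$-action El Farol games with $\MV>1$, the worst-case number of configurations needed for a useful mediator is $(k-1)^2+1$, and the same is true for an optimal mediator. Over such games with V-shaped bars, both numbers are $\Theta(k^2)$.
\end{corollary}
\begin{proof}
For $k\ge3$, combine parts 1, 3 and 4. For $k=2$, games with $\MV>1$ exist by~\cite{MSS}, and a single configuration is never useful. \qed
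\end{proof}

\subsection*{The empty bar assumption}
The upper bound uses only that the costs are continuous and that $f_b(0)\ge1$. Suppose instead that $j$ of the bars have $f_b(0)<1$. We then keep their $j$ constraints $\E[g_{b0}]\ge0$ in the reduced program of Appendix~\ref{app:red}. This program is feasible because a Nash equilibrium exists, and the same proof gives an optimal mediator with at most $(k-1)^2+j+1$ configurations. We do not claim that this bound is tight for $j>0$.

\section{Conclusion}\label{sec:conclusion}
With $k$ actions, the two configurations of the one-bar game become $(k-1)^2+1$. In some games, every one of them is needed before mediation brings any benefit.

Two questions remain. First, what is the exact number for V-shaped bars? We place it between $\binom{k-1}2+1$ and $(k-1)^2+1$ for optimal mediators and $k\ge4$. Second, our lower bounds for useful mediators use games in which $\MV$ is only slightly larger than $1$. How many configurations are needed to come within a fixed factor of $\MED$?

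\appendix
\section{Appendix - Proof of Theorem~\ref{thm:main}}
We first show that $m$ of the incentive constraints can be dropped, which gives part 1 and a test for optimality. Part 2 follows from the test. We then give a criterion for lower bounds on useful mediators, and apply it to two constructions to obtain parts 3 and 4.

\subsection{The Reduction of Constraints}\label{app:red}
The \emph{reduced program} minimizes $\E[\Cost]$ over configuration distributions, subject only to $\E[g_{ab}]\ge0$ for $(a,b)\in I$. It ignores deviations to home.

\begin{lemma}\label{lem:red}
Every optimal solution of the reduced program is a mediator, and hence an optimal mediator.
\end{lemma}
\begin{proof}
Take an optimal solution, and suppose that the set $A$ of bars $a$ with $\E[g_{a0}]<0$ is non-empty. In every configuration, send the players at bars of $A$ home. The expected cost changes by $\sum_{a\in A}\E[g_{a0}]<0$. To reach a contradiction, we check that the new distribution is feasible. The constraints $(a,b)$ with $a\in A$ are now trivial.

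Let $b\notin A$ be a bar. The constraints $(a,b)$ for bars $a\notin A$ are unchanged, and $\E[g_{0b}]$ increases by
\[ \sum_{a\in A}\E[x_a(f_b(x_b)-1)]=\sum_{a\in A}\bigl(\E[g_{ab}]-\E[g_{a0}]\bigr)>0, \]
where these expectations refer to the original distribution.

Let $b\in A$. This bar now always costs $f_b(0)\ge1$. So $g_{0b}\ge0$, and $\E[g_{ab}]\ge\E[g_{a0}]\ge0$ for every bar $a\notin A$. \qed
\end{proof}

\begin{lemma}
Part 1 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Let $Q$ be the convex hull of the vectors $(\Cost(x),(g_{ab}(x))_{(a,b)\in I})$ over all configurations $x$. It is compact, and its points are the expectations of this vector under configuration distributions. Sending everyone home is feasible, so the reduced program has an optimal solution.

Fix the finitely many configurations of that solution. Their probabilities solve a linear program in non-negative variables with $m^2$ inequalities and one equation. A basic optimal solution has at most $m^2+1$ positive entries, and by Lemma~\ref{lem:red} it is an optimal mediator.

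Finally, $\MED=\min_{(v,g)\in Q}\sup_{\lambda\ge0}(v-\lambda\cdot g)$. The function is affine in each argument, both domains are convex, and $Q$ is compact. By the minimax theorem~\cite{Sion}, the minimum and the supremum may be exchanged, which gives the formula. \qed
\end{proof}

\begin{lemma}\label{lem:test}
Fix prices such that $K\ge V$ everywhere. Let $\D$ be feasible for the reduced program. Suppose that $K=V$ on its support, and that $\E[g_{ab}]=0$ whenever $\lambda_{ab}>0$. Then $\D$ is an optimal mediator, $\MED=V$, and every optimal mediator has these two properties.
\end{lemma}
\begin{proof}
Every feasible distribution has $\E[\Cost]=\E[K]+\sum_I\lambda_{ab}\E[g_{ab}]\ge V$, with equality exactly when it has the two properties. Now apply Lemma~\ref{lem:red}. \qed
\end{proof}

Two conventions are used below. First, we allow the population to have any mass $M$. Rescaling the loads by $1/M$ gives a game of mass $1$. This divides $\Cost$, $g_{ab}$ and $K$ by $M$, and preserves mediators and the shapes of the costs.

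Second, our games have $n$ \emph{ordinary} bars $1,\dots,n$ with a common cost $f$. We put a price $\lambda$ on each ordered pair of ordinary bars, a price $\mu$ on each pair $(0,b)$ with $b$ ordinary, and price zero elsewhere. Let $J$ be the set of these $n^2$ priced pairs. With $X=\sum_{b=1}^nx_b$ and $\Lambda=1+n\lambda$, expanding the definition of $K$ gives
\begin{equation}\label{eq:K}
K(x)=\sum_{b=1}^nf(x_b)(\Lambda x_b-\lambda X-\mu x_0)+(1+n\mu)x_0+\sum_{b>n}x_bf_b(x_b).
\end{equation}
Suppose that all bars are ordinary. Given $0<\alpha<M/n$ and $0\le\beta<\alpha/M$, the prices $\lambda=\alpha/(M-n\alpha)$ and $\mu=\lambda-\beta\Lambda$ are positive. For them $\Lambda=M/(M-n\alpha)$, and \eqref{eq:K} becomes
\begin{equation}\label{eq:L}
K=M-\Lambda L,\qquad L(x)=\sum_{b=1}^n\Delta(x_b)(x_b-\alpha+\beta x_0).
\end{equation}

\subsection{An Optimal Mediator for Identical Bars}
\begin{lemma}
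Part 2 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Note that $0<\alpha<x^*\le1/m$. We claim that
\begin{equation}\label{eq:one}
\Delta(x)(x-\alpha)\le(c-1)\alpha\qquad\text{for all }x\in[0,1].
\end{equation}
This is equivalent to $x\Delta(x)\le\alpha(c-f(x))$. If $f(x)\le1$, it holds by the definition of $\alpha$. If $1<f(x)\le c$, then $x\Delta(x)\le0\le\alpha(c-f(x))$. If $f(x)>c$, then the shape of $f$ forces $x>x^*>\alpha$, so the left side of \eqref{eq:one} is negative. This proves the claim. Equality holds at $0$ and at $x^*$.

Use \eqref{eq:L} with $M=1$, $n=m$ and $\beta=0$. Then
\[ K\ge1-\frac{m(c-1)\alpha}{1-m\alpha}=\frac{1-mc\alpha}{1-m\alpha}, \]
with equality at both configurations of the stated distribution. In both, $g_{ab}=0$ for any two bars. Also $\E[g_{0b}]=p(c-1)-(1-p)(1-mx^*)\Delta(x^*)=0$. So Lemma~\ref{lem:test} applies. \qed
\end{proof}

\subsection{From Optimal Mediators to Useful Mediators}
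A useful mediator might put almost all its probability near a Nash equilibrium and gain very little. The next lemma shows that this saves no configurations if the equilibrium is a sharp local minimum of $K$. Call a distribution \emph{balanced} if $\E[g_{ab}]=0$ for all $(a,b)\in J$.

\begin{lemma}\label{lem:useful}
Consider games indexed by $\eta\in[0,\eta_0]$, with the same actions and mass, whose costs are jointly continuous in $\eta$ and the load. Fix prices $\lambda,\mu>0$, numbers $V,\kappa>0$, an integer $r\ge2$, a finite set $Z$ of configurations, and a configuration $N$ with an open neighborhood $\mathcal B$. Suppose that:
\begin{enumerate}
\item[(a)] for every $\eta$, we have $K\ge V$ and $\MED=V$, and $N$ is a Nash equilibrium of cost $V+\eta$;
\item[(b)] for every $\eta$, all $x\in\mathcal B$ and all $(a,b)\in J$, we have $K(x)\ge V+\eta+\kappa|g_{ab}(x)|$;
\item[(c)] for $\eta=0$, we have $K>V$ outside $Z\cup\{N\}$, and every balanced distribution on $Z$ has at least $r$ configurations.
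\end{enumerate}
Then for all small $\eta>0$, $\MV>1$ and every useful mediator has at least $r$ configurations.
\end{lemma}
\begin{proof}
Suppose that, along a sequence of positive $\eta\to0$, there are mediators with fewer than $r$ configurations and cost less than $V+\eta$. Let $\omega$ be the probability of the complement $\mathcal B^c$. Then
\[
\E[(K-V-\eta)\mathbf 1_{\mathcal B}]+\E[(K-V)\mathbf 1_{\mathcal B^c}]+\sum_J\lambda_{ab}\E[g_{ab}]
=\E[\Cost]-V-\eta(1-\omega)<\eta\omega.
\]
All terms on the left are non-negative. So $\omega>0$, and each term is less than $\eta\omega$. For $(a,b)\in J$ this gives $0\le\E[g_{ab}]<\eta\omega/\lambda_{ab}$ and, by (b), $\E[|g_{ab}|\mathbf 1_{\mathcal B}]<\eta\omega/\kappa$. Hence
\[ \E[K-V\mid\mathcal B^c]<\eta,\qquad \bigl|\E[g_{ab}\mid\mathcal B^c]\bigr|<\eta\,(1/\lambda_{ab}+1/\kappa). \]
The conditional distributions have fewer than $r$ configurations, all in the compact set $\mathcal B^c$. Pass to a subsequence along which these configurations and their probabilities converge. In the game $\eta=0$, the limit is balanced, has $K=V$ on its support, and avoids $N$. This contradicts (c).

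Thus, for small $\eta>0$, every mediator of cost less than $V+\eta$ has at least $r\ge2$ configurations. In particular $\NE=V+\eta$, and the lemma follows. \qed
\end{proof}

\subsection{The Exact Lower Bound}
We now prove part 3. All $n=m\ge2$ bars are ordinary. Let
\[ M=2n+1,\qquad \nu=M/n,\qquad w=2n. \]
We call $0<1<\nu<w$ the \emph{levels}. Let $Y$ be the finite set of configurations in which every bar's load is a level. We name some of its members. Bars that are not mentioned are empty.
\begin{itemize}
\item $N$: every bar has load $\nu$, and nobody is home.
\item $U$: every bar has load $1$, and mass $n+1$ is home.
\item $P_i$: bar $i$ has load $w$, and mass $1$ is home.
\item $T_{ij}$, for $i\ne j$: bar $i$ has load $w$, bar $j$ has load $1$, and nobody is home.
\end{itemize}
Let $Z$ consist of $U$, the $P_i$ and the $T_{ij}$, so that $|Z|=n^2+1$. Since $M=w+1$, no other member of $Y$ uses the level $w$.

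For a small $\epsilon>0$, put $c=1+\epsilon$, $\alpha_0=1/c$ and $C=1-\alpha_0=\epsilon/c$. Given further parameters $\beta,\tau,\sigma_\nu,\sigma_w$, let
\[ \alpha=\alpha_0+\beta\tau,\qquad h_0=-\epsilon,\qquad h_1=1,\qquad h_z=\frac{C+\beta\sigma_z}{z-\alpha_0}\quad(z=\nu,w). \]
The cost of a bar is $f=1-\Delta$, where
\begin{equation}\label{eq:stair}
\Delta(x)=\begin{cases}cx-\epsilon & 0\le x\le1,\\[2pt]
\displaystyle\max_{z\in\{1,\nu,w\}}\Bigl(h_z-\frac2C\max(x-z,0)\Bigr) & 1\le x\le M.\end{cases}
\end{equation}
We use the prices of \eqref{eq:L}. The idea is that all of $Y$ maximizes $L$ when $\beta=0$, while a small $\beta>0$ leaves only $Z\cup\{N\}$. We always choose $\epsilon$ first and $\beta$ second.

\begin{lemma}\label{lem:sharp}
Fix $\epsilon>0$. There are $\kappa'>0$ and a neighborhood of each $y\in Y$ such that the following holds whenever $(\alpha,\beta,h_\nu,h_w)$ is close enough to its value at $\beta=0$. The function $f$ is a valid cost with six linear pieces, and $\Delta(z)=h_z$ at every level. In the neighborhood of $y$,
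\begin{equation}\label{eq:sharp}
L(x)\le L(y)-\kappa'\sum_{b=1}^n|x_b-y_b|.
\end{equation}
Moreover, every configuration that maximizes $L$ lies in $Y$.
\end{lemma}
\begin{proof}
First let $\beta=0$. On $[1,M]$, the function $C/(x-\alpha_0)$ decreases strictly, with slope at least $-1/C$. The term indexed by $z$ in \eqref{eq:stair} therefore meets it at $z$ and lies strictly below it elsewhere. In particular, near $z$ this term is strictly larger than the other two, which stays true for nearby parameters. So to the right of $1$, the function $\Delta$ falls, is flat up to $\nu$, falls, is flat up to $w$, and falls again. This gives the claims about $f$ and $\Delta$.

Still for $\beta=0$, let $\psi(x)=\Delta(x)(x-\alpha_0)$, so that $L(x)=\sum_b\psi(x_b)$. On $[0,1]$ we have $\psi(x)=C-cx(1-x)$. Hence $\psi\le C$ on $[0,M]$, with equality exactly at the levels, and the set of maximizers of $L$ is $Y$. The left derivatives of $\psi$ at $1,\nu,w$ are $c,h_\nu,h_w>0$. The right derivative is $-c$ at $0$, and is $h_z-2(z-\alpha_0)/C\le-1$ at the other levels.

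Regard $L$ as a function on $[0,M]^n$ by substituting $x_0=M-X$. Its one-sided partial derivatives are
\[ \Delta'(x_b)(x_b-\alpha+\beta x_0)+\Delta(x_b)-\beta\sum_{a=1}^n\Delta(x_a). \]
In a small fixed box around each $y\in Y$, and for nearby parameters, they keep the signs found above and stay bounded away from zero. Moving one coordinate at a time gives \eqref{eq:sharp}. For $\beta=0$, the values of $L$ at configurations outside these boxes are bounded away from its maximum. By uniform continuity, this too stays true for nearby parameters. \qed
\end{proof}

\begin{lemma}\label{lem:ties}
There are smooth functions $\tau,\sigma_\nu,\sigma_w$ of $(\epsilon,\beta)$ near $(0,0)$ such that, for small $\epsilon>0$ and then small $\beta>0$, the set of maximizers of $L$ is exactly $Z\cup\{N\}$.
\end{lemma}
\begin{proof}
Put $\sigma_0=\sigma_1=0$. At every level, $h_z(z-\alpha_0)=C+\beta\sigma_z$. So when Lemma~\ref{lem:sharp} applies, every $y\in Y$ has $L(y)=nC+\beta\Phi(y)$, where
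\[ \Phi(y)=\sum_{b=1}^n\bigl((y_0-\tau)h_{y_b}+\sigma_{y_b}\bigr). \]
The expression $\Phi(y)$ is smooth in all five parameters, including at $\epsilon=\beta=0$. There $h_1=1$ and $h_0=h_\nu=h_w=0$, so
\[ \Phi(U)=n(n+1-\tau),\quad\Phi(N)=n\sigma_\nu,\quad\Phi(P_i)=\sigma_w,\quad\Phi(T_{ij})=\sigma_w-\tau. \]
Equating these four values gives a non-singular linear system, with solution $\tau=0$, $\sigma_\nu=n+1$ and $\sigma_w=n(n+1)$. By the implicit function theorem, the solution extends smoothly to all $(\epsilon,\beta)$ near $(0,0)$.

Now let $y\in Y$ have $l$ bars at level $1$, $j$ bars at level $\nu$, and the rest empty. At $\epsilon=\beta=0$ we have $\Phi(y)=l(M-l-\nu j)+(n+1)j$, and so
\[ \Phi(U)-\Phi(y)=(n+1-l)(n-l-j)+\frac{n+1}{n}\,lj. \]
This is positive unless $y=U$ or $y=N$. These finitely many strict inequalities persist near $(0,0)$. For fixed $\epsilon$, Lemma~\ref{lem:sharp} applies once $\beta$ is small, which finishes the proof. \qed
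\end{proof}

\begin{lemma}\label{lem:full}
For small $\epsilon>0$ and then small $\beta>0$, there is exactly one balanced distribution on $Z$, and it uses all $n^2+1$ configurations.
\end{lemma}
\begin{proof}
Balance is a homogeneous system of $n^2$ linear equations in the weights $p_U,p_i,q_{ij}$ of $U,P_i,T_{ij}$. We show that, for $\beta=0$, its real solutions form a line spanned by a positive vector. The system then has full row rank, so the same is true for small $\beta$.

Let $\gamma=h_w+\epsilon$. The function $\Delta+\epsilon$ takes the values $0,c,\gamma$ at $0,1,w$. Since $0<h_w<\epsilon$, we have $0<\gamma<2\epsilon$. The equation $\E[g_{0b}]=0$ reads
\[ (n+1)p_U+\gamma p_b-\epsilon\sum_ip_i=0. \]
Thus all $p_b$ have a common value $p$, and $p_U=(n\epsilon-\gamma)p/(n+1)$ is a positive multiple of $p$.

Let $R_a=\sum_jq_{aj}$ and $S_a=\sum_iq_{ia}$. For bars $a\ne b$, the equation $\E[g_{ab}]=0$ reads
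\begin{equation}\label{eq:pair}
wc\,q_{ab}+\gamma q_{ba}=v_a,\qquad\text{where }v_a=w\gamma(p+R_a)+cS_a.
\end{equation}
Together with the equation for $(b,a)$, it gives $q_{ab}=(wc\,v_a-\gamma v_b)/(w^2c^2-\gamma^2)$. We sum this to compute $R_a-R_b$ and $S_a-S_b$, and substitute in the definition of $v$. The result is
\[ v_a-v_b=\frac{w\gamma\bigl((n-1)wc+\gamma\bigr)-c\bigl(wc+(n-1)\gamma\bigr)}{w^2c^2-\gamma^2}\,(v_a-v_b). \]
The fraction tends to $-1/w$ as $\epsilon\to0$. So for small $\epsilon$ all $v_a$ are equal, and all $q_{ab}$ have a common value $q$. Then \eqref{eq:pair} reduces to
\[ \bigl(wc+\gamma-(n-1)(w\gamma+c)\bigr)\,q=w\gamma\,p. \]
The coefficient of $q$ tends to $n+1$, so $q$ is a positive multiple of $p$. Conversely, these values solve all the equations. \qed
\end{proof}

\begin{lemma}
Part 3 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Fix parameters as in Lemmas~\ref{lem:sharp}--\ref{lem:full}, and let $V=\min K$. The minimizers of $K$ are $Z\cup\{N\}$. Every $g_{ab}$ with $(a,b)\in J$ vanishes at $N$, so $V=\Cost(N)=M(1-h_\nu)>0$. For small $\eta\ge0$, define game $\eta$ by lowering $h_\nu$ by $\eta/M$ and keeping the prices. We check the hypotheses of Lemma~\ref{lem:useful} with $r=n^2+1$.

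The costs on $Z$ do not change. The configuration $N$ is a Nash equilibrium, because all bars have the same cost there and it is below $1$. Its cost is $K(N)=V+\eta$. The other members of $Y$ still have $K>V$, so $K\ge V$ everywhere by Lemma~\ref{lem:sharp}. Since $J=I$, Lemmas~\ref{lem:test} and~\ref{lem:full} give $\MED=V$. This proves (a).

The functions $g_{ab}$ with $(a,b)\in J$ vanish at $N$ and are Lipschitz, uniformly in $\eta$. So (b) follows from \eqref{eq:sharp} with $y=N$. Lemmas~\ref{lem:ties} and~\ref{lem:full} give (c). \qed
\end{proof}

\subsection{The Lower Bounds for V-Shaped Bars}
It remains to prove part 4. Take $n\ge2$ ordinary bars and one extra bar, denoted by $*$. For a small $\epsilon>0$, let
\[ c=1+\epsilon,\qquad M=n+\epsilon,\qquad \theta=\tfrac32+\epsilon,\qquad M'=M-\theta=n-\tfrac32, \]
\[ f(x)=\max\{c(1-x),\ t(x-1)\},\qquad f_*(x)=G\,|x-\theta|. \]
We choose $\epsilon$ first, then the slope $t$, and then the slope $G\ge1$. The set $Z$ now consists of the following configurations, where $u\in(0,1)$ is chosen below.
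\begin{itemize}
\item $U$: every ordinary bar has load $1$, and mass $\epsilon$ is home.
\item $P_i$: ordinary bar $i$ has load $1+u$, and everyone else is home.
\item $T_{ij}$, for $i\ne j$: ordinary bar $i$ is empty, ordinary bar $j$ has load $1/2$, the other ordinary bars have load $1$, and bar $*$ has load $\theta$.
\end{itemize}
In $U$, the players at home would like to go out. The overcrowding in $P_i$ deters them, but it makes the players at $i$ prefer the other bars. The configurations $T_{ij}$ remove this second temptation.

\subsubsection{The Parameters.}
For small $\delta\ge0$, define the prices by two linear equations:
\begin{equation}\label{eq:prices}
\frac c4\bigl(1-(5n-9)\lambda\bigr)=(1+n\mu)\epsilon,\qquad \lambda+\mu(M-1)=\Lambda+\delta.
\end{equation}
At $\epsilon=\delta=0$ this system is non-singular, with $\lambda=1/(5n-9)$ and $\mu=\lambda+1/(n-1)$. Put
\[ V=(1+n\mu)\epsilon,\qquad d=\mu-\lambda,\qquad W=1+n\mu-(n-1)cd, \]
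\[ H_R(l)=(1+n\mu)(R-l)-c(n-l)\bigl(\lambda l+\mu(R-l)\bigr),\qquad R\in\{M,M'\}. \]
By \eqref{eq:K}, $H_R(l)$ is the value of $K$ when $x_*=M-R$, $l$ ordinary bars have load $1$, and the others are empty. We require
\begin{equation}\label{eq:cond}
\begin{gathered}
\lambda,d,W>0,\qquad (n-1)\lambda<2,\qquad n\mu\epsilon<\tfrac34,\qquad V<\tfrac1{64},\\
H_M(0),\ H_{M'}(0),\ H_{M'}(n-2)>V.
\end{gathered}
\end{equation}
These hold at $\epsilon=\delta=0$. Indeed, there $V=0$, $W=n\mu$, $H_R(0)=R$, and
\[ H_{M'}(n-2)=\frac12+(n-2)\Bigl(\frac\mu2-2\lambda\Bigr)\ge\frac12-\frac{3(n-2)}{2(5n-9)}>\frac15. \]
Fix $\epsilon>0$ and $\delta_0>0$ so that \eqref{eq:cond} holds for all $\delta\in[0,\delta_0]$. The function $H_R$ is quadratic in $l$ with leading coefficient $-cd<0$, and $H_M(n)=V$. Hence
\begin{equation}\label{eq:H}
H_M(l)>V\quad(0\le l<n),\qquad H_{M'}(l)>V\quad(0\le l\le n-2).
\end{equation}

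Let $A=H_M(1)-V$ and $B=\Lambda+d$. Then $A$, $B$, $W$ and $d$ are positive continuous functions of $\delta\in[0,\delta_0]$. For large $t$, the map $\delta\mapsto2\sqrt{AB/t}-W/t$ sends $[0,\delta_0]$ into itself. Take $\delta$ to be a fixed point, and put $u=\sqrt{A/(tB)}$. As $t\to\infty$, we have $\delta\to0$, $u\to0$ and $tu\to\infty$. Fix $t$ so large that
\begin{equation}\label{eq:t}
u<1,\qquad tu>c,\qquad \delta+(1+n\mu)/t<d.
\end{equation}

\begin{lemma}\label{lem:Vmin}
For large $G$, the minimum of $K$ is $V$, and it is attained exactly on $Z$.
\end{lemma}
\begin{proof}
We have $K(U)=H_M(n)=V$, and $K(T_{ij})=\Lambda c/4-\frac32c\lambda M'=V$ by \eqref{eq:prices}. Suppose that one ordinary bar has load $1+v\ge1$ and everyone else is home. Since $t\delta+W=2\sqrt{tAB}$, equations \eqref{eq:K} and \eqref{eq:prices} give
\begin{equation}\label{eq:square}
K=tv(Bv-\delta)+H_M(1)-Wv=V+\bigl(v\sqrt{tB}-\sqrt A\bigr)^2.
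\end{equation}
In particular $K(P_i)=V$. It remains to show that every minimizer $x$ of $K$ lies in $Z$.

The function $K-x_*f_*(x_*)$ is Lipschitz with a constant independent of $G$. If $x_*$ is at distance $\xi>0$ from $\{0,\theta\}$, then $x_*f_*(x_*)\ge G\theta\xi/2$, and moving a mass $\xi$ into or out of bar $*$ removes this term. So for large $G$ we have $x_*\in\{0,\theta\}$. Let $R=X+x_0\in\{M,M'\}$.

Call an ordinary bar \emph{partial} if its load lies in $(0,1)$. Let $F=\sum_{b=1}^nf(x_b)$ and $\ell_b=\Lambda x_b-\mu R+dX$. When mass moves from home to an ordinary bar $b$, the derivative of $K$ is
\begin{equation}\label{eq:der}
f'(x_b)\,\ell_b+\Lambda f(x_b)+dF-(1+n\mu).
\end{equation}
If $b$ is partial, the second derivative is $-2cB<0$. So no bar is partial when $x_0>0$. Moving mass between two partial bars preserves $X$ and $F$, and $K$ is strictly concave along this move as well. So at most one bar is partial in any case.

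\textbf{Case 1:} some ordinary bar has $x_b>1$. Mass can move from $b$ to home, so \eqref{eq:der} is at most zero. With \eqref{eq:t}, this gives $\ell_b\le(1+n\mu)/t<d-\delta$. On the other hand, \eqref{eq:prices} gives
\[ \ell_b>\Lambda-\mu R+dX=\mu(M-R)+d(X-1)-\delta. \]
Hence $\mu(M-R)+d(X-1)<d$. Since $X>1$ and $\mu\theta>d$, it follows that $R=M$ and $X<2$. Then $x_0>0$, so no bar is partial, and all other ordinary bars are empty. By \eqref{eq:square}, $x=P_b$.

\textbf{Case 2:} all ordinary loads are at most $1$, and $x_0>0$. Each of these loads is then $0$ or $1$, and \eqref{eq:H} gives $x=U$.

\textbf{Case 3:} all ordinary loads are at most $1$, and $x_0=0$. Then $R=X\le n<M$, so $X=n-3/2$. As at most one bar is partial, $x$ is some $T_{ij}$. \qed
\end{proof}

\begin{lemma}\label{lem:Vbal}
There is a balanced distribution on $Z$ that does not depend on $G$. Every balanced distribution on $Z$ uses $U$, every $P_i$, and at least one of $T_{ij}$ and $T_{ji}$ for each pair $i\ne j$. It therefore has at least $\binom{n+1}2+1$ configurations.
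\end{lemma}
\begin{proof}
Let $p_U,p_i,q_{ij}$ be the probabilities of $U,P_i,T_{ij}$. The equation $\E[g_{0b}]=0$ reads
\[ \epsilon p_U=(M-1-u)\Bigl((tu-c)p_b+\epsilon\sum_ip_i\Bigr). \]
By \eqref{eq:t}, all $p_b$ have a common value $p$, and $p_U$ is a positive multiple of $p$.

Let $R_a=\sum_jq_{aj}$, $S_a=\sum_iq_{ia}$ and $s_{ab}=q_{ab}+q_{ba}$. In a configuration $T_{ij}$, write $v_b=1-x_b\in\{0,\frac12,1\}$. For ordinary bars $a\ne b$, we then have $g_{ab}=c\,(v_b-v_a(1-v_a)-v_av_b)$. Among the other members of $Z$, only $P_a$ contributes to $\E[g_{ab}]$. So $\E[g_{ab}]=0$ reads
\begin{equation}\label{eq:Vpair}
R_b+\frac{S_b}2-\frac{S_a}4-\frac{s_{ab}}2=\pi,\qquad\text{where }\pi=\frac{(1+u)(tu-c)}c\,p.
\end{equation}
Exchanging $a$ and $b$ shows that $R_a+\frac34S_a$ has the same value $\chi$ for all $a$. Thus $s_{ab}/2=\chi-\pi-(S_a+S_b)/4$. Sum this over $b\ne a$, using $\sum_{b\ne a}s_{ab}=R_a+S_a=\chi+S_a/4$. We obtain
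\[ \frac{2n-3}8\,S_a=(n-1)(\chi-\pi)-\frac\chi2-\frac14\sum_bS_b. \]
So $S_a$ and $R_a$ do not depend on $a$, and all $s_{ab}$ have a common value $s$. Since $\sum_aR_a=\sum_aS_a$, we get $R_a=S_a=(n-1)s/2$. Now \eqref{eq:Vpair} becomes $\pi=(5n-9)s/8$.

Hence $p_U$, $p$ and $s$ are positive multiples of one another. They cannot all vanish, so all are positive. Conversely, taking $q_{ij}=s/2$ and normalizing solves all the equations, and $G$ appears in none of them. \qed
\end{proof}

\begin{lemma}
Part 4 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Let $\D$ be the balanced distribution of Lemma~\ref{lem:Vbal}. On $Z$, the players at bar $*$ pay nothing, so $\E[g_{*b}]\ge0$. If $a$ is home or an ordinary bar, then $U$ puts mass at least $\min(\epsilon,1)$ on $a$ and leaves bar $*$ empty. Thus
\[ \E[g_{a*}]\ge p_U\min(\epsilon,1)\,G\theta-\E[x_af_a(x_a)], \]
which is positive for large $G$. Fix $G$ large enough for this and for Lemma~\ref{lem:Vmin}. By Lemma~\ref{lem:test}, $\D$ is an optimal mediator, and every optimal mediator is a balanced distribution on $Z$. The game has $k=n+2$ actions, so Lemma~\ref{lem:Vbal} gives the first claim.

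For the second claim we add one more V-shaped bar, denoted by $\circ$, which is large enough for everyone. Let $\theta'=M-\frac14$. For $\eta\ge0$ with $V+\eta\le\frac1{64}$, its cost is
\[ f_\circ(x)=\max\Bigl\{G'(\theta'-x),\ \frac{4(V+\eta)}M(x-\theta')\Bigr\}, \]
where $G'\ge1$ is large. Let $N$ be the configuration with $x_\circ=M$. It has cost $V+\eta$, and it is a Nash equilibrium because every other action then costs at least $1$. The Lipschitz argument of Lemma~\ref{lem:Vmin} shows that, for large $G'$ independent of $\eta$, no minimizer of $K$ has $0<x_\circ<\theta'$. On $x_\circ=0$, the function $K$ is as before.

Now let $x_\circ=M-\xi$ with $0\le\xi\le\frac14$. Group the terms of $K$ by the action that is advised:
\[ K=\sum_ax_a\Bigl(f_a(x_a)-\sum_{b:(a,b)\in J}\lambda_{ab}\bigl(f_b(x_b)-f_a(x_a)\bigr)\Bigr). \]
Every ordinary bar costs between $c(1-\xi)$ and $c$. So the factor multiplying $x_a$ is at least $1-n\mu\epsilon$ for home, at least $c(1-\xi-(n-1)\lambda\xi)$ for an ordinary bar, and at least $1$ for bar $*$. By \eqref{eq:cond}, each of these bounds is at least $\frac14$. Also, $xf_\circ(x)$ has derivative at most $8(V+\eta)\le\frac18$ on $[\theta',M]$. Therefore
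\[ K(x)\ge V+\eta+\xi/8,\qquad\text{while}\qquad |g_{ab}(x)|\le c\,\xi\quad\text{for }(a,b)\in J. \]
This is hypothesis (b) of Lemma~\ref{lem:useful}, with $\mathcal B=\{x:x_\circ>\theta'\}$. It also shows that $K\ge V$ everywhere, and that the minimizers for $\eta=0$ are $Z\cup\{N\}$. With Lemma~\ref{lem:Vbal}, this gives (c) for $r=\binom{n+1}2+1$. Finally, $\D$ is still a mediator, because the empty bar $\circ$ costs more than home. So $\MED=V$, and (a) holds. The game has $k=n+3$ actions, and Lemma~\ref{lem:useful} gives the second claim. \qed
\end{proof}

\end{document}
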